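# The power envelope of symmetric goodness of fit tests based on overlapping spacings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greenwood's test is known to be locally optimal among sum-functions and second-order U-statistics of overlapping $m$-spacings. We prove that it is asymptotically most powerful among *all* symmetric functions of these spacings, for fixed $m$ and for $m$ growing like a small power of the sample size $n$. Some restriction on $m$ is necessary. If $m$ divides $n$ and lies between $n^{2/3}$ and $n$, up to logarithmic factors, then the order of the spacings can essentially be recovered from their values, and symmetric tests detect alternatives at distance $n^{-1/2}$.

**Keywords:** spacings, goodness of fit test, Greenwood statistic, power envelope, local asymptotic normality, Pitman efficiency.

## 1. Introduction

Let $X_1<\dots<X_{n-1}$ be an ordered sample from a density $f$ on $[0,1]$. With $X_0=0$ and $X_{k+n}=1+X_k$, the overlapping $m$-spacings are $D_{k,m}=X_{k+m}-X_k$, $0\le k<n$. We test $H_0:f=1$ against
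$$H_1:\ f=1+\delta\, l_n,\qquad \delta=\delta(n)\to0. \tag{1.1}$$
The functions $l_n$ have integral zero, share a Lipschitz constant, and converge uniformly to a function $l$. A *symmetric test* is a measurable function of the $n$ spacings, with values in $[0,1]$, that is invariant under all permutations of its arguments. Equivalently, it is a function of the unordered collection $\mathcal D=\{D_{k,m}\}$.

Two principles guide the theory: symmetric tests cannot detect alternatives closer than $(nm)^{-1/4}$, and at that distance the best of them is Greenwood's, based on $\sum D_{k,m}^2$. Both come from comparing efficacies within special classes. Sum-functions $\sum h(nD_{k,m})$ were treated by Sethuraman and Rao (1970) for $m=1$, and by Cressie (1979) and Kuo and Rao (1981) for fixed $m$. Growing $m$ was considered by Hall (1986), Jammalamadaka et al. (1989) and Mirakhmedov (2025), whose paper is our starting point. Del Pino (1979) dealt with disjoint spacings. Tung and Jammalamadaka (2012) and Singh and Misra (2021) enlarged the class to second-order U-statistics and found the same maximal efficacy.

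Much less is known about arbitrary symmetric tests. For $m=1$, Chibisov (1961) and Lockhart (2016) showed that they have trivial power at distance $n^{-1/2}$. Their method averages the likelihood ratio over permutations and needs exchangeability under $H_0$. Lockhart (2016, Section 6.1) points out that it already fails for overlapping 2-spacings. The bounds of Han and Niles-Weed (2024) for unordered samples require independent observations.

We prove both principles for the whole class of symmetric tests when $m\le n^{c_0}$, with an absolute constant $c_0>0$. We then show that both can fail once $m$ exceeds $n^{2/3}$ by a logarithmic factor. The failure comes from exact linear relations among overlapping spacings and from their fine structure. The main work in the positive result is to show that, for small $m$, no test can exploit these features.

Below, $\Phi$ is the standard normal distribution function, $u_\alpha=\Phi^{-1}(1-\alpha)$, and $P_i,E_i$ refer to $H_i$. Limits are taken as $n\to\infty$.

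## 2. Results

Put
$$\sigma_m^2=\frac{2m(m+1)(2m+1)}3,\qquad e_m^2=\frac{3(m+1)}{2(2m+1)},\qquad \theta_n=e_m\|l\|_2^2,$$
$$G_n=\frac1{\sigma_m\sqrt n}\sum_{k=0}^{n-1}\big((nD_{k,m})^2-m(m+1)\big).$$
Here $e_m^2$ is the efficacy of Greenwood's test, given by formula (2.7) of Mirakhmedov (2025) with $h(x)=x^2$.

**2.1. Asymptotic power of symmetric tests.**

**Theorem 2.1.** *There is an absolute constant $c_0>0$ with the following property. If $2\le m\le n^{c_0}$ and $\delta=(nm)^{-1/4}$, then, uniformly over all symmetric tests $\varphi$,*
$$E_1\varphi\le\Phi\big(\Phi^{-1}(E_0\varphi)+\theta_n\big)+o(1). \tag{2.1}$$
*The test $\{G_n>u_\alpha\}$ has size $\alpha+o(1)$ and power $\Phi(\theta_n-u_\alpha)+o(1)$, so it attains this bound.*

No smoothness or asymptotic normality is assumed of the competing statistics, and $m$ need not divide $n$. The case $l=0$ shows that every symmetric test has trivial power at distances $o((nm)^{-1/4})$.

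**Theorem 2.2.** *Under the conditions of Theorem 2.1:*

1. *The likelihood ratio $\Lambda_n$ of $\mathcal D$ satisfies $\log\Lambda_n=\theta_nG_n-\theta_n^2/2+o_{P_0}(1)$.*
2. *If $l\ne0$ and symmetric tests $\varphi_n$ of asymptotic size $\alpha\in(0,1)$ attain (2.1), then $E_0|\varphi_n-\mathbf 1\{G_n>u_\alpha\}|\to0$.*

**2.2. Pitman efficiency.** Theorem 2.2 and Le Cam's third lemma give the efficacy of any symmetric statistic from a calculation under $H_0$.

**Corollary 2.1.** *Under the same conditions, let $T_n$ be a function of $\mathcal D$. Suppose that under $H_0$ the pair $(T_n,G_n)$ is asymptotically bivariate normal with standard marginals and correlation $r$. Then under $H_1$, $T_n-r\theta_n$ is asymptotically standard normal. The efficacy of $T_n$ is thus $r^2e_m^2$.*

The counterpart for disjoint spacings follows quickly from Han and Niles-Weed (2024).

**Proposition 2.1.** *Under the same conditions, let $m$ divide $n$. For symmetric tests based on the disjoint spacings $D_{jm,m}$, (2.1) holds with $e_m^2$ replaced by $e_m^{*2}=(m+1)/(2m)$, and this bound is attained.*

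Since $e_m^2/e_m^{*2}=3m/(2m+1)$, the limiting efficiency $3/2$ that Mirakhmedov (2025) obtained for power divergence statistics is also the relative efficiency of the best possible symmetric tests of the two kinds.

**2.3. Spacings of large order.**

**Theorem 2.3.** *Let $m$ divide $n$, let $n^{2/3}\log^{15}n\le m\le n/\log^2n$, and let $\delta\to0$ at any rate.*

1. *There is a randomized procedure that uses only $\mathcal D$ and returns a cyclic sequence of $n/m$ numbers. Under both hypotheses, with probability tending to one, this sequence equals $(nD_{r+jm,m})_{0\le j<n/m}$ for some $r$, up to rotation, reversal and errors of at most $7\log^{22}n$.*
2. *There is a symmetric test of asymptotic size $\alpha$ that has the asymptotic power of Kuiper's test when $\delta=n^{-1/2}$. Its power tends to one whenever $l\neq0$ and $\delta\sqrt n\to\infty$.*

At $\delta=(nm)^{-1/4}$ this test is consistent, whereas the power of Greenwood's test tends to $\Phi(\sqrt3\|l\|_2^2/2-u_\alpha)<1$ (Mirakhmedov, 2025, Theorem 2.2).

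**Remark 2.1.** The constant $c_0$ given by the proof is small, and we have not computed it. Whether (2.1) holds for all $m\le n^{2/3-\varepsilon}$ remains open.

## 3. Proofs of Theorems

The proof of Theorem 2.1 has three stages. An entropy argument shows that a small fraction of the spacings can be resampled without any symmetric test noticing (Lemma 3.4). Resampling makes the test smooth, so that its covariances with local functions are those of a sum-function (Lemmas 3.5–3.7). This gives a differential inequality for its power (Lemma 3.8).

A *profile* is a positive vector $s$ with coordinates $s_i=1+x_i$, $1\le i\le n$. Under $P_s$ the *gaps* $Y_i$ are independent exponential variables with means $s_i$. Put $S_k=Y_1+\dots+Y_k$, and $Z_j=Y_{j+1}+\dots+Y_{j+m}$ with indices modulo $n$. Tests are applied to the ratios $Z_j/S_n$. The profile $s\equiv1$ gives $H_0$. We call a profile *regular* if $\max|x_i|+\sum|x_{i+1}-x_i|=O(\delta)$.

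**Lemma 3.1.** *For any $\delta\to0$ there is a regular profile with $\sum x_i=0$ and $\sum x_i^2=n\delta^2(\|l\|_2^2+o(1))$ for which the law of $(Y_i/S_n)$ is within $o(1)$, in total variation, of the law of $(X_i-X_{i-1})$ under $H_1$.*

**Proof.** Let $Q$ be the quantile function of $f$. Then $Q'=1-\delta(l+o(1))$ has Lipschitz constant $O(\delta)$. The profile $s_i=n(Q(i/n)-Q((i-1)/n))$ is therefore regular and has the stated sums.

Relative to the uniform law on the simplex, the two densities are
$$\Big(\prod s_i\Big)^{-1}\Big(\sum\frac{X_i-X_{i-1}}{s_i}\Big)^{-n}\qquad\text{and}\qquad\prod f(X_i).$$
It suffices to show that their ratio tends to one in $P_1$-probability. Write $X_i=Q(U_i)$, $v_i=U_i-U_{i-1}$ and $\epsilon_i=Q'(U_{i-1})/s_i-1$. Then $\max|\epsilon_i|=O(\delta n^{-1/2})$ in $L^4$, and the logarithm of the ratio is
$$\sum\log(1+\epsilon_i)-n\log\Big(1+\sum\epsilon_iv_i+O\big(\delta\textstyle\sum v_i^2\big)\Big)+O(\delta)=\sum\epsilon_i(1-nv_i)+O_P(\delta).$$
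The $\epsilon_i$ are predictable, so the martingale part of the last sum has variance $O(\delta^2)$. The conditional mean of $1-nv_i$ is $1-n(1-U_{i-1})/(n-i+1)$, whose $L^2$ norm is at most $(n-i+1)^{-1/2}$. Hence the predictable part is also $O_P(\delta)$. ∎

**Conventions.** Until the proof of Theorem 2.3, the conditions of Theorem 2.1 hold and all profiles are regular. Put $L=m\log^2n$ and $K=10L$. We write $\tilde O(a)$ for a quantity bounded by $L^Ca$ for large $n$, with $C$ absolute. Only finitely many exponents $C$ occur, and we choose $c_0$ so that $L^C\le n^{1/100}$ for all of them when $n$ is large. A quantity is *negligible* if it is smaller than every power of $1/n$. The event $\max Y_i>\log^2n$ has negligible probability, and we discard it when integrands have polynomially bounded moments.

Let $\gamma$ be the Gamma$(m)$ density, $\rho_j$ the density of $Z_j$, and
$$H(z)=z^2-2(m+1)z+m(m+1).$$
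The joint density of at most $10m$ gaps, relative to standard exponentials, is
$$\prod s_i^{-1}e^{y_i(1-1/s_i)}=1+\tilde O(\delta)\qquad\text{when }\sum y_i\le2K. \tag{3.1}$$
Expand this product to second order in the $x_i$ and condition on the sum. For $z\le2K$ this gives
$$\frac{\rho_j(z)}{\gamma(z)}=1+\frac{z-m}m\sum_{i=j+1}^{j+m}x_i+\frac{H(z)}{2m}\sum_{i=j+1}^{j+m}x_i^2+\tilde O(\delta^3+\delta\omega_j), \tag{3.2}$$
where $\omega_j$ is the oscillation of the profile over these $m$ indices. Along a segment joining two regular profiles, the same expansion can be differentiated termwise. The remainder has the same form, with $\omega_j$ the sum of the two oscillations.

For $s\equiv1$, the function $H$ is orthogonal to $1$ and $z$ in $L^2(\gamma)$, and $\|H\|_\gamma^2=2m(m+1)$. If $Z_k$ and $Z_j$ share $r$ gaps, the first two beta moments give $E(H(Z_k)\mid Z_j)=\frac{r(r+1)}{m(m+1)}H(Z_j)$. Summing over $k$,
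$$\sum_kE(H(Z_k)\mid Z_j)=\frac{2m+1}3H(Z_j)\qquad(s\equiv1). \tag{3.3}$$

We shall also use that a density proportional to $e^{av}$ on an interval of length $\ell$ is at most $|a|+1/\ell$.

**Lemma 3.2.** *Let $Y$ be one of the gaps in $Z_j$. Let $\beta_1,\beta_2$ be exponential with rates at most $2r$, where $r\ge1$, independent of each other and of these gaps; $\beta_2=\infty$ is allowed. Then*
$$E\Big[\Big(1+\frac1{\beta_1+\min(Y,\beta_2)}\Big)\frac1{\gamma(Z_j)};\ Z_j\le K\Big]=\tilde O(r).$$

**Proof.** The inner fraction is at most $\beta_1^{-1/2}(Y^{-1/2}+\beta_2^{-1/2})$, and $E\beta_i^{-1/2}=O(\sqrt r)$. By (3.1) we may take the gaps to be standard. Then $E(Y^{-1/2}\mid Z_j=z)\le2mz^{-1/2}$, and it remains to integrate over $(0,K]$. ∎

**Lemma 3.3.** *Let $m\ge2$ and $0<\ell\le1$. The following hold for square integrable $g$.*

(a) *With $J=(1-\ell,1)$,*
$$\inf_a\int_J(g-a)^2x^{m-1}dx\le96\frac{m^2}{\ell^2}\iint_{J^2\cap\{x+y>1\}}(g(x)-g(y))^2(x+y-1)^{m-2}dx\,dy.$$

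(b) *If $(x,y)$ has density proportional to $(xy)^{m-1}$ on $\{x,y>0,\ 1-\ell<x+y<1\}$ and $g$ is symmetric, then $\operatorname{var}g\le48m\ell^{-2}E\operatorname{var}(g\mid x)$.*

(c) *If $(z_1,\dots,z_k)$ is Dirichlet$(m,\dots,m)$, $k\ge2$, and $g$ is symmetric, then $\operatorname{var}g\le3k\,E\operatorname{var}(g\mid z_3,\dots,z_k)$.*

**Proof.** (a) Call the double integral $\mathcal I$ and put $t=\ell/4m$. Let $\bar g(x)$ be the mean of $g$ on $(1-tx,1)$. For $y$ in that interval the kernel is at least $x^{m-2}/2$, so $\int_J(g-\bar g)^2x^{m-1}\le2\mathcal I/t$.

On $(1-t,1)^2$ the kernel is at least $1/2$. With $a=\bar g(1)$ we get $\int_{1-t}^1(g-a)^2\le\mathcal I/t$, and hence $(\bar g(x)-a)^2\le\mathcal I/(t^2x)$. Together these bounds give $6\mathcal I/t^2$.

For (b) and (c) we use a standard fact (see Ollivier, 2009). If a reversible Markov operator on a bounded Euclidean set contracts Lipschitz constants by a factor $\varrho<1$, then its norm on centred $L^2$ functions is at most $\varrho$. Indeed, the spectral measure of a centred Lipschitz function lives on $[-\varrho,\varrho]$, and these functions are dense.

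(b) Given $x$, the $u$-quantile of $y$ is $(ua^m+(1-u)(a-\ell)_+^m)^{1/m}$, where $a=1-x$. Put $p=1-1/m$ and $t=(1-\ell/a)_+^m\le1-\ell$. By strong concavity of the $p$th power on $[0,1]$, the derivative of the quantile in $a$ satisfies
$$0\le\frac{u+(1-u)t^p}{(u+(1-u)t)^p}\le1-\tfrac12p(1-p)u(1-u)\ell^2 .$$
Integrating in $u$ shows that the operator $h\mapsto E(h(y)\mid x)$ has $\varrho=1-\ell^2/24m$. For centred $g$ and $h=E(g\mid x)$,
$$2\|h\|^2=E[g\,(h(x)+h(y))]\le\sqrt{2+2\varrho}\,\|g\|\,\|h\|.$$
Thus $\|g\|^2-\|h\|^2\ge(1-\varrho)\|g\|^2/2$.

(c) Choose a random pair of coordinates and split their sum in a Beta$(m,m)$ proportion. Apply the same choices to two vectors with difference $v$. The sum $v_i^2+v_j^2$ is replaced by a variable with mean $\frac{m+1}{2m+1}(v_i+v_j)^2$. Since $\sum v_i=0$, the average of $v_iv_j$ over pairs is nonpositive. The mean squared distance therefore contracts by $1-2/(3k)$, so we may take $\varrho=1-1/(3k)$. By symmetry all pairs contribute equally to the Dirichlet form of $g$. (For sharp inequalities of this kind see Caputo, 2008.) ∎

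**Resampling.** Let $N$ be an integer with
$$1-2/\log n\le Nm/n\le1-1/\log n. \tag{3.4}$$
For $1\le j\le Nm$, give $Z_j$ the *colour* $c(j)\in\{1,\dots,m\}$ congruent to $j$ modulo $m$. Let $\mathcal M$ be the unordered collection of these coloured values, and put
$$W=(Y_1,\dots,Y_m,Y_{Nm+2},\dots,Y_n),\qquad T=S_{Nm+1}.$$
Every symmetric test is a function of $(\mathcal M,W)$. The sum of the values of colour $c$ is $S_{c+Nm}-S_c$, which is a function of $(W,T)$.

Set
$$\eta=n^{-1/20},\qquad\lambda=n^{9/10},\qquad\sigma=n^{2/5}.$$
Erase each value in $\mathcal M$ independently with probability $\eta$. Within each colour, replace the erased values by an independent Dirichlet$(m,\dots,m)$ vector scaled to have the same sum. We call this operation *resampling*.

**Lemma 3.4.** *Given two regular profiles, there is an $N$ satisfying (3.4) such that, under each profile, resampling changes the law of $(\mathcal M,W)$ by $o(1)$ in total variation.*

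**Proof.** *Step 1: an entropy bound.* Fix a profile and a colour $c$. Let $N_1-1$ be the largest integer satisfying (3.4). Put $V_i=S_{c+im}$ and $\xi_i=V_i-V_{i-1}$, and let $\mathcal E$ be generated by all the $S_k$ other than $V_1,\dots,V_{N_1}$. Given $\mathcal E$, these $V_i$ are independent. The density $p_i$ of $V_i$ is proportional to $e^{av}$, with $a=O(\delta)$, on $I_i=(S_{c+im-1},S_{c+im+1})$.

Let $f_N$ be the conditional density of $\xi_1,\dots,\xi_N$ listed in random order. It depends on $\mathcal E$ only through $V_0,I_1,\dots,I_N$. Let $h_i$ be the unconditional density of $\xi_i$, and $\bar h_N=N^{-1}\sum_{i\le N}h_i$. Define $w_N=\bar h_N$ on $(0,K]$ and $w_N=1$ beyond $K$, so that $w_N\ge\bar h_N$.

For $z\in(0,\infty)^{N+1}$, write $|z|$ for the sum of the coordinates and $z_{-i}$ for $z$ without $z_i$. Set
$$\pi_i=\frac{f_N(z_{-i})\,p_{N+1}(V_0+|z|)}{(N+1)f_{N+1}(z)},\qquad q_i=\frac{p_N(V_0+|z|-z_i)}{(N+1)w_{N+1}(z_i)}.$$
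Thus $\pi_i$ is the conditional probability that $z_i$ came last. In expectations we take $z=(\xi_1,\dots,\xi_{N+1})$.

The random function $p_N(V_{N+1}-\cdot)$ has mean $h_{N+1}$ and is independent of $\xi_1,\dots,\xi_{N-1}$. Hence $E\sum_{i<N}q_i\le1$. Lemma 3.2 with $r=1$ handles the other two terms, and
$$E\sum q_i\le1+\tilde O(1/N). \tag{3.5}$$

Put $\Delta_N=E\sum(\sqrt{\pi_i}-\sqrt{q_i})^2$. The inequality $a\log(a/b)\ge(\sqrt a-\sqrt b)^2+a-b$ gives
$$\Delta_N\le E\log(\pi_{N+1}/q_{N+1})+\tilde O(1/N).$$
The logarithms telescope, and $f_1(\xi_1)=p_1(V_1)$. Therefore
$$\sum_{N<N_1}\Delta_N\le E\log p_{N_1}(V_{N_1})-E\log f_{N_1}+\sum_{j=2}^{N_1}E\log w_j(\xi_j)+\tilde O(1).$$
The first term is at most $\log E(1+1/|I_{N_1}|)=O(1)$. Replacing $w_j$ by $\bar h_j$ makes a negligible change, and inserting the term $j=1$ costs $\tilde O(1)$. Since relative entropy is nonnegative, $E\log f_{N_1}\ge\sum_jE\log\bar h_{N_1}(\xi_j)$. What remains is
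$$\sum_{j\le N_1}E\log\frac{\bar h_j}{\bar h_{N_1}}(\xi_j)=\sum_{i<N_1}i\,\mathrm{KL}(\bar h_i\|\bar h_{i+1})\le\sum_{i<N_1}\frac{\chi^2(h_{i+1}\|\bar h_{i+1})}i=O(\log n).$$
The last step uses convexity and $\chi^2(h_i\|h_j)=O(m\delta^2)$.

Thus $\sum\Delta_N=\tilde O(1)$. Sum this over all colours and both profiles. Since (3.4) allows at least $n/(2m\log n)$ values of $N$, one of them satisfies
$$\Delta_N=\tilde O(1/n) \tag{3.6}$$
in all these cases. Fix this $N$.

*Step 2: moving one value.* Let $s^\circ$ be the mean of $s_i$ over $c<i\le c+(N+1)m$, and let $\gamma^\circ$ be the Gamma$(m)$ density with scale $s^\circ$. By (3.2) applied to $s/s^\circ$, we have $\bar h_{N+1}/\gamma^\circ=1+\tilde O(\delta^2)$ on $(0,K]$. As $\delta^4\le1/n$, (3.5) shows that (3.6) persists when $w_{N+1}$ is replaced there by $\gamma^\circ$. Make this replacement.

The vector $\sqrt\pi$ has length one, so Lagrange's identity gives
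$$\sum_{i,j}\big(\sqrt{\pi_iq_j}-\sqrt{\pi_jq_i}\big)^2=2\sum q_i-2\Big(\sum\sqrt{\pi_iq_i}\Big)^2\le2\sum(\sqrt{\pi_i}-\sqrt{q_i})^2 .$$
On $(0,\infty)^N$ write $f_N=g^2\mu$, where $g\ge0$ and
$$\mu(z)=p_N(V_0+|z|)\prod\gamma^\circ(z_i).$$
The function $g$ is symmetric and has norm one in $L^2(\mu)$. Multiply the preceding inequality by $f_{N+1}$, integrate, and use symmetry. With $y\in(0,\infty)^{N-1}$ and $u=V_0+|y|$, we obtain
$$E\int_{z,z'\le K}(g(y,z)-g(y,z'))^2\,p_N(u+z)p_N(u+z')p_{N+1}(u+z+z')\prod\gamma^\circ(y_i)\,dy\,dz\,dz'=\tilde O(1/n). \tag{3.7}$$

Put $b=\sup I_N-u$ and $\Gamma=\{1/L\le|I_N|\le3\log L\}$, so that $P(\Gamma^c)=O(L^{-2})$. Given $V_0,I_1,\dots,I_N$, the mean of $p_{N+1}(u+z+z')$ is the density of a sum of $m-1$ gaps at the point $z+z'-b$.

Suppose that $\Gamma$ holds and $b\le K$, and put $a_b=e^{-b/s^\circ}(s^\circ)^{-m}/(m-1)!$. The variables $z,z'$ range over $((b-|I_N|)_+,b)$, and on this range:

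- the density just described is at least $L^{-C}a_b(z+z'-b)^{m-2}$ when $z+z'>b$, by (3.1);
- $\gamma^\circ(z)\le L^Ca_bz^{m-1}$;
- $L^{-C}\le p_N(u+z)\le L^C$.

Rescale by $b$ and apply Lemma 3.3(a) with $\ell=\min(1,|I_N|/b)\ge L^{-C}$. Let $\mathsf P_1$ denote $\mu$-conditional expectation given all coordinates but one. The set $\{b>K\}$ has negligible expected $f_N$-mass, so (3.7) yields
$$E\big[\|g-\mathsf P_1g\|_\mu^2;\Gamma\big]=\tilde O(1/n). \tag{3.8}$$

*Step 3: moving many values.* Fix all coordinates but two. The remaining pair lies in a strip $b'-|I_N|<z_1+z_2<b'$, and the set $\{b'>K\}$ is again negligible. On $\Gamma$, the density $\mu$ on this strip is within factors $L^{\pm C}$ of a multiple of $(z_1z_2)^{m-1}$. Variances and mean conditional variances are infima of integrals of squares, so they change by at most such factors. By Lemma 3.3(b), (3.8) also holds when two coordinates are integrated out. It holds all the more if their sum is kept fixed.

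Let $\mathsf P_A$ be $\mu$-conditional expectation given $|z|$ and the coordinates outside a set $A$. The conditional law on $A$ is a scaled Dirichlet law, so Lemma 3.3(c) gives
$$E\big[\|g-\mathsf P_Ag\|_\mu^2;\Gamma\big]=\tilde O(|A|/n).$$
Resampling the coordinates in $A$ turns $g^2\mu$ into $\mathsf P_A(g^2)\mu$. Comparing both functions with $(\mathsf P_Ag)^2$ shows that
$$\int|g^2-\mathsf P_A(g^2)|\,d\mu\le3\|g-\mathsf P_Ag\|_\mu .$$

The other colours and $W$ are functions of $\mathcal E$, of the preserved value $V_N$, and of the conditionally independent $V_i$ with $i>N$. Resampling colour $c$ therefore changes the law of $(\mathcal M,W)$ by $O(L^{-2})+\tilde O(\sqrt\eta)$. Markov kernels contract total variation, so resampling all colours costs at most $m$ times as much. This is $o(1)$. ∎

**Smoothing.** Let $U$ be the collection of unerased coloured values, and let $U^R$ be $U$ without the values whose indices lie in $R$. Let $\Pi$ be an independent Poisson process with intensity $\lambda\gamma$ in each colour.

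A function of a coloured configuration $V$ and of $(W,T)$ is called *smoothed* if it has the form
$$F(V,W,T)=E_\Pi F_0(V+\Pi,W,T),\qquad |F_0|\le1.$$
We omit $W$ from the notation. For a coloured point $z$, put $\nabla_zF(V,T)=F(V+z,T)-F(V,T)$.

For a Poisson process with intensity $\nu$ and a square integrable $\psi$, the Fock space identity (Last and Penrose, 2011) states that $\operatorname{var}\psi(\Pi)=\sum_{k\ge1}\|E\nabla^k\psi(\Pi)\|^2_{L^2(\nu^k)}/k!$. Hence, for smoothed $F$, all $(V,W,T)$ and any colours,
$$\|\nabla F\|_{L^2(\gamma)}\le\lambda^{-1/2},\qquad\|\nabla\nabla F\|_{L^2(\gamma\otimes\gamma)}\le2\lambda^{-1}. \tag{3.9}$$

**Lemma 3.5.** *Let $F$ be smoothed and $R$ a fixed set of indices. For distinct $i,j\in R\cap[\sqrt n/2,\,Nm-\sqrt n/2]$,*
$$E|\nabla_{Z_j}F(U^R,T)|=\tilde O((\eta\lambda)^{-1/2}),\qquad E|\nabla_{Z_i}\nabla_{Z_j}F(U^R,T)|=\tilde O((\eta\lambda)^{-1}).$$
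*The second bound also holds if $Z_i$ is replaced by an independent variable with density $\gamma$.*

**Proof.** Let $i<j$ and condition on the erasures. Let $r,r'\ge1$ be the least integers for which $j+rm$ and $i-r'm$ are erased. Outside a negligible event, both are at most $\eta^{-1}\log^2n$.

Consider the two groups of points
$$S_{j+m},S_{j+2m},\dots,S_{j+rm}\qquad\text{and}\qquad S_i,S_{i-m},\dots,S_{i-(r'-1)m}.$$
Translating the first group changes only $Z_j$ and an erased value. Translating the second changes only $Z_i$ and an erased value. Condition also on all other $S_k$ and on the differences within each group. This fixes $(U^R,W,T)$.

Since $m\ge2$, no two of the translated points are consecutive, so $Z_i$ and $Z_j$ are conditionally independent. The conditional density $p_j^*$ of $Z_j$ is proportional to $e^{az}$ on an interval, with $a=O(\delta)$ by regularity. The length of the interval is the smallest of the $r$ gaps immediately to the left of the translated points plus the smallest of the $r$ gaps immediately to their right. Only one of these gaps belongs to $Z_j$. Thus, for $A_j=\int_0^K(p_j^*)^2/\gamma$, Lemma 3.2 gives
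$$EA_j=E[p_j^*(Z_j)/\gamma(Z_j);Z_j\le K]=\tilde O(1/\eta).$$
The same holds for $A_i$.

By (3.9) and Cauchy–Schwarz, the two conditional expectations, restricted to values at most $K$, are bounded by $(A_j/\lambda)^{1/2}$ and $2(A_iA_j)^{1/2}/\lambda$. Take expectations. In the last assertion $A_i$ is replaced by $1$. ∎

From now on $F$ denotes a function of the form
$$F(V,T)=\int F_1(V,T+\sigma u)\,d\Phi(u),\qquad F_1\text{ smoothed},\quad0\le F_1\le1. \tag{3.10}$$
With primes denoting derivatives in $T$, both $F$ and $\sigma F'$ are smoothed, and $|F''|\le\sigma^{-2}$.

**Lemma 3.6.** *Suppose that both profiles in Lemma 3.4 satisfy $\sum_{i\le Nm}x_i=0$. For every symmetric test $\varphi$ there is an $F$ as in (3.10) such that $E\varphi=EF(U,T)+o(1)$ under both profiles, uniformly in $\varphi$.*

**Proof.** Given $(V,W,T)$, complete each colour of $V$ to $N$ values, with the sum prescribed by $(W,T)$, using a scaled Dirichlet$(m,\dots,m)$ vector. Let $F_0$ be the mean of $\varphi$ over such completions, and let $F_0=0$ if completion is impossible. Lemma 3.4 gives $E\varphi=EF_0(U,T)+o(1)$. Let $F_1$ be the smoothed version of $F_0$.

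Suppose a colour has $k$ erased values with sum $v$. Given the first $\kappa\le k/2$ completing values, the others again form a scaled Dirichlet vector. Adding those $\kappa$ values to $U$ therefore leaves the mean of $F_0$ unchanged.

Write $\gamma_a$ for the Gamma$(a)$ density. Relative to independent Gamma$(m)$ variables with scale $v/km$, the $\kappa$ values have density at most
$$\frac{\max\gamma_{(k-\kappa)m}}{\gamma_{km}(km)}=1+O(\kappa/k),$$
by Stirling's formula (cf. Diaconis and Freedman, 1987). Changing the scale to one costs $O(\sqrt{\kappa m}\,|v/km-1|)$ in total variation.

Take $\kappa$ Poisson with mean $\lambda$. Outside a negligible event, $\kappa\le2\lambda$ and $k\ge\eta N/2$. Values of one colour are independent and $\sum_{i\le Nm}x_i=0$, so $E(v-km)^2=\tilde O(\eta n)$. The total cost over all colours is $\tilde O((\lambda/\eta n)^{1/2})=\tilde O(n^{-1/40})$. Thus $E\varphi=EF_1(U,T)+o(1)$.

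It remains to smooth in $T$. Fix $u\in[0,1]$, choose an index $J$ uniformly in $[n/5,4n/5]$, and add $u$ to $Y_J$. This turns $(U,T)$ into some $(\tilde U,T+u)$. The density of the new law of the gaps relative to the old one is the average of the independent variables $e^{u/s_j}\mathbf 1\{Y_j>u\}$. It has variance $O(1/n)$, so
$$EF_1(\tilde U,T+u)=EF_1(U,T)+O(n^{-1/2}).$$

The configurations $\tilde U$ and $U$ differ only in the $m$ values containing $Y_J$. Remove these one at a time from each and apply Lemma 3.5. For $U$, use the smoothed function $F_1(\cdot,\cdot+u)$. For $\tilde U$, use that the new law given $J$ has bounded density relative to the old. Hence
$$EF_1(U,T+u)-EF_1(U,T)=\tilde O((\eta\lambda)^{-1/2}).$$
This holds for every translate of $F_1$ in $T$, so it can be iterated. Passing from $F_1$ to $F$ therefore costs $\tilde O(\sigma(\eta\lambda)^{-1/2})=\tilde O(n^{-1/40})$. ∎

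Given $F$ and a regular profile, put $a_c(z)=(1-\eta)E\nabla_zF(U,T)$ for $z$ of colour $c$, and put $b=EF'(U,T)$. Then $|a_c|\le1$, $\|a_c\|_\gamma\le\lambda^{-1/2}$ and $|b|\le1/\sigma$. Define the sum-function
$$\mathcal A=\sum_{j=1}^{Nm}a_{c(j)}(Z_j)+bT .$$
The next lemma is a local expansion of the kind used in Stein's method.

**Lemma 3.7.** *Let $\sqrt n\le k\le Nm-\sqrt n$, and let $\zeta$ be $Y_{k+1}-s_{k+1}$ or $H(Z_k)-EH(Z_k)$. Then*
$$E[\zeta F(U,T)]=E[\zeta\mathcal A]+\tilde O(n^{-4/5}).$$

**Proof.** Write $\approx$ for equality up to $\tilde O(n^{-4/5})$ in $L^1$. Each of $(\eta\lambda)^{-1}$, $\sigma^{-1}(\eta\lambda)^{-1/2}$ and $\sigma^{-2}$ is at most $n^{-4/5}$. Put
$$R=\{j:|j-k|<m\},\qquad R^*=\{j:|j-k|<2m\},\qquad T^*=T-\sum_{i=k-m+1}^{k+2m}Y_i,$$
and let $\mathbf 1_j$ indicate that $j$ is unerased. The triple $(U^{R^*},W,T^*)$ is independent of the family consisting of $\zeta$ and $(Z_j,\mathbf 1_j)_{j\in R}$.

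Remove the values with indices in $R$ one at a time. In each resulting first difference, remove the remaining values with indices in $R^*$ in the same way. By Lemma 3.5,
$$F(U,T)-F(U^R,T)\approx\sum_{j\in R}\mathbf 1_j\nabla_{Z_j}F(U^{R^*},T).$$
Replacing $T$ by $T^*$ changes a term by at most $\int_0^K|\nabla_{Z_j}F'(U^{R^*},T^*+v)|\,dv$. By independence and (3.9), this has mean $\tilde O(\sigma^{-1}\lambda^{-1/2})$.

The same two replacements, with an independent $z\sim\gamma$ in place of $Z_j$, show that $(1-\eta)E\nabla_zF(U^{R^*},T^*)$ is within $\tilde O(n^{-4/5})$ of $a_c$ in $L^1(\gamma)$.

Lemma 3.5 for $\sigma F'$ and the bound on $F''$ give $F'(U,T)\approx F'(U^R,T)\approx F'(U^{R^*},T^*)$. Altogether,
$$F(U,T)\approx F(U^R,T-Z_k)+\sum_{j\in R}\mathbf 1_j\nabla_{Z_j}F(U^{R^*},T^*)+Z_kF'(U^{R^*},T^*).$$
Multiply by $\zeta=\tilde O(1)$ and take expectations. The first term on the right is independent of $\zeta$ and contributes zero. The others give $\sum_{j\in R}E[\zeta a_{c(j)}(Z_j)]+bE[\zeta Z_k]=E[\zeta\mathcal A]$, up to the stated error. ∎

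**Lemma 3.8.** *Let $s$ and $s+d$ be regular, where $d$ vanishes outside $[n/5,4n/5]$ and $\sum d_i=\sum x_id_i=0$. Put $\theta=e_m(m/n)^{1/2}\sum d_i^2$. Then, uniformly over symmetric tests,*
$$E_{s+d}\,\varphi\le\Phi(\Phi^{-1}(E_s\varphi)+\theta)+o(1).$$

**Proof.** Choose $N$ by Lemma 3.4. Divide both profiles by their common average over $i\le Nm$. This preserves the hypotheses, the means of $\varphi$ and the conclusion of Lemma 3.4, and it changes $\theta$ by $o(1)$. Lemma 3.6 now applies and provides $F$.

Put $\psi(t)=E_{s+td}F(U,T)$ for $0\le t\le1$. In what follows, expectations and $\mathcal A$ refer to the profile $s+td$, and all estimates are uniform in $t$.

We have $\psi'(t)=E[F\Xi]$, where
$$\Xi=\sum_i d_i\,\frac{Y_i-s_i-td_i}{(s_i+td_i)^2}$$
is the score. Since $\sum|d_i|=O(n^{3/4})$, Lemma 3.7 gives $\psi'(t)=E[\Xi\mathcal A]+\tilde O(n^{-1/20})$. Moreover,
$$E[\Xi\mathcal A]=\sum_j\int a_{c(j)}\,\partial_t\rho_j+b\sum d_i.$$
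The windows of each colour cover the support of $d$ exactly once. Differentiate (3.2), sum over these windows, and use $\sum d_i=\sum x_id_i=0$. The remainder is $\tilde O(n\delta^3\lambda^{-1/2})=o(1)$, so
$$\psi'(t)=\frac{t\sum d_i^2}m\sum_c\langle a_c,H\rangle_\gamma+o(1). \tag{3.11}$$

Let $\mathcal G=\sum(H(Z_k)-EH(Z_k))$, the sum being over $\sqrt n\le k\le Nm-\sqrt n$. By Lemma 3.7, (3.1) and (3.3),
$$E[F\mathcal G]=E[\mathcal A\mathcal G]+\tilde O(n^{1/5})=\frac{N(2m+1)}3\sum_c\langle a_c,H\rangle_\gamma+\tilde O(n^{3/4}/\sigma). \tag{3.12}$$
The last error covers the change to standard gaps and the $O(\sqrt n)$ boundary indices.

The same sum appears in (3.11) and (3.12). Since $\sum d_i^2=O(\sqrt n)$, we conclude that
$$\psi'(t)=\frac{3t\sum d_i^2}{Nm(2m+1)}E[F\mathcal G]+o(1)=2t\theta\,E[F\hat{\mathcal G}]+o(1),\qquad\hat{\mathcal G}=\frac{\mathcal G}{\sigma_m\sqrt n}.$$

By (3.1) and (3.3), $\operatorname{var}\hat{\mathcal G}\to1$. A sum of centred $m$-dependent variables with total variance one is within $Cm^2$ times the sum of their third absolute moments of the standard normal law, in Kolmogorov distance (Chen and Shao, 2004, Theorem 2.6). Here that bound is $\tilde O(n^{-1/2})$. As second moments are bounded, $\hat{\mathcal G}$ also converges to the normal law in the Wasserstein-1 distance.

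Because $0\le F\le1$, we have $E[F\hat{\mathcal G}]\le E(\hat{\mathcal G}-u)_++u\psi(t)$ for every $u$. Minimizing over $u$ gives
$$\psi'(t)\le2t\theta\,\Phi'(\Phi^{-1}(\psi(t)))+o(1).$$

The functions $\psi$ are uniformly Lipschitz and $\theta$ is bounded. Every subsequential limit satisfies this inequality almost everywhere, without the error term. For such a limit, $\Phi^{-1}(\psi(t))-\theta t^2$ is nonincreasing on each interval where $0<\psi<1$. In particular $\psi$ can neither leave $0$ nor reach $1$ from below. Hence $\psi(1)\le\Phi(\Phi^{-1}(\psi(0))+\theta)$ in the limit, and Lemma 3.6 completes the proof. ∎

**Proof of Theorem 2.1.** Take the profile $s$ of Lemma 3.1. The sums of $x_i$ over cyclic arcs of $\lfloor n/2\rfloor$ indices average to zero, and they change by $O(\delta)$ from one arc to the next. So some arc $A$ has sum $O(\delta)$. Change $s$ by constants of order $\delta/n$ on $A$ and on its complement to make both sums zero. This costs $o(1)$ in total variation.

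Let $s'$ equal $s$ on $A$ and $1$ elsewhere. Symmetric tests are invariant under cyclic shifts of the gaps. After such shifts, Lemma 3.8 applies to the passage from $1$ to $s'$ and to the passage from $s'$ to $s$. The two values of $\theta$ add up to
$$e_m(m/n)^{1/2}\sum x_i^2=\theta_n+o(1).$$
Composing the two inequalities gives (2.1).

For Greenwood's statistic, put $\bar Y=S_n/n=1+O_P(n^{-1/2})$. Since $\sum Z_k=nm\bar Y$,
$$\bar Y^2\sigma_m\sqrt n\,G_n=\sum H(Z_k)-nm(m+1)(\bar Y-1)^2. \tag{3.13}$$
Also $EH(Z_k)=(\sum x_i)^2+\sum x_i^2$, with sums over $k<i\le k+m$. By regularity,
$$E\sum H(Z_k)=m(m+1)n\delta^2(\|l\|_2^2+o(1))=\sigma_m\sqrt n\,(\theta_n+o(1)).$$
The normal approximation used in Lemma 3.8, applied after dropping the terms that wrap around, shows that $G_n-\theta_n$ is asymptotically standard normal under $H_1$. The same argument applies to $G_n$ under $H_0$. ∎

**Proof of Theorem 2.2.** If $l=0$, (2.1) says that the two laws of $\mathcal D$ merge in total variation, which gives part 1. Otherwise put $\Lambda_n^*=\exp(\theta_nG_n-\theta_n^2/2)$ and fix $t>0$.

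By Theorem 2.1, the test $\{\Lambda_n^*>t\}$ maximizes $E_1\varphi-tE_0\varphi=E_0[(\Lambda_n-t)\varphi]$ up to $o(1)$. Comparison with the exact maximizer $\{\Lambda_n>t\}$ gives
$$E_0\big[|\Lambda_n-t|;\ t\text{ lies strictly between }\Lambda_n\text{ and }\Lambda_n^*\big]\to0.$$
Apply this on a fine finite grid of values of $t$. Since $\log\Lambda_n^*$ is tight, part 1 follows.

The $\Lambda_n$ and their lognormal limit points have mean one, so the $\Lambda_n$ are uniformly integrable. In part 2, with $t_n=\exp(\theta_nu_\alpha-\theta_n^2/2)$, we have
$$E_0[(\mathbf 1\{G_n>u_\alpha\}-\varphi_n)(\Lambda_n-t_n)]\to0.$$
The integrand is uniformly integrable and differs by $o_P(1)$ from the nonnegative variable $|\mathbf 1\{G_n>u_\alpha\}-\varphi_n|\,|\Lambda_n^*-t_n|$. That variable therefore tends to zero in probability. Part 2 follows because the limit law of $G_n$ has no atom. ∎

**Proof of Proposition 2.1.** Consider independent observations whose densities have pairwise $\chi^2$ divergences at most $\epsilon$. Listed in random order, they have $\chi^2$ divergence at most $(1+\epsilon)^{1+\epsilon}-1$ from an i.i.d. sample with the average density (Han and Niles-Weed, 2024, Theorem 1.2).

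Apply this to the $Z_{jm}$ under the profile of Lemma 3.1, with $\epsilon=O(m\delta^2)$. By (3.2), their average density on $(0,K]$ is $\gamma(1+r)$, where
$$r=\frac{\sum x_i^2}{2n}H+\tilde O(\delta^3),\qquad\frac nm\int_0^Kr^2\gamma=e_m^{*2}\|l\|_2^4+o(1).$$
Put $\theta^*=e_m^*\|l\|_2^2$. Expanding $\log(1+r)$ shows that the i.i.d. log likelihood ratio is
$$\theta^*\,\frac{\sum_jH(Z_{jm})}{\sqrt{2n(m+1)}}-\frac{\theta^{*2}}2+o_P(1).$$
The Neyman–Pearson lemma gives the bound. By the analogue of (3.13), the disjoint Greenwood test attains it. ∎

**Proof of Theorem 2.3.** By Lemma 3.1 we may work with $z_k=Z_k/\bar Y$, where $\bar Y=1+O_P(n^{-1/2})$ and $\max|s_i-1|\to0$. Now put
$$N=n/m,\qquad w=\lceil\log^6n\rceil,\qquad\tau=\lceil\log^{21}n\rceil,\qquad B=6\tau\log n.$$
The assumption on $m$ gives $N\ge\log^2n$ and $NB/\sqrt m\to0$. A linear combination of gaps is log-concave, so its density is at most the reciprocal of its standard deviation.

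*Step 1: finding the classes.* Almost surely the $z_k$ are distinct, and a subset of them has sum $n$ only if its windows cover every gap exactly once. Such subsets are precisely the $m$ residue classes of indices. So $\mathcal D$ determines these classes as unlabelled sets.

*Step 2: ordering the classes.* For two classes, let $\nu$ be the largest number of disjoint pairs, with one value from each class, that differ by at most $1$. With high probability, $\nu$ lies between the corresponding numbers $\nu_{0.99}$ and $\nu_{1.01}$ for the $Z_k$ with tolerances $0.99$ and $1.01$.

Let the classes be $k$ and $k+d$, with $1\le d\le m/2$. For $j\ne j'$, the difference $Z_{k+d+jm}-Z_{k+j'm}$ has density $O(m^{-1/2})$. Such pairs contribute $o(N)$ to the means. For $j=j'$, the difference is a sum of $d$ independent variables, each within $o(1)$ of the standard Laplace law in total variation.

If $d=1$, this gives
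$$E\nu_{0.99}/N\ge1-e^{-0.99}-o(1)>0.6.$$
If $d\ge2$, conditioning on all but two of the summands gives
$$E\nu_{1.01}/N\le1-1.505\,e^{-1.01}+o(1)<0.46.$$

Changing one of the $N$ blocks of gaps that make up class $k$ alters these counts by at most $3$. By the bounded differences inequality, a deviation of $N/100$ has probability at most $2e^{-cN}$. So, with probability tending to one, two classes are adjacent exactly when $\nu>N/2$. This determines their cyclic order up to reversal.

*Step 3: admissible arrays.* Choose a class and a direction at random. After shifting and possibly reversing the gaps, we may assume that we meet the classes $0,1,\dots,\tau$ in this order. Put $z(r,j)=z_{r+jm}$, with $j$ taken modulo $N$.

For an array $y(r,j)$, $0\le r\le\tau$, write $\partial y(r,j)=y(r,j)-y(r-1,j)$. Call $y$ *admissible* if row $r$ is an arrangement of class $r$, if $|\partial y|\le3\log n$, and if
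$$\sum_{r\in I}\partial y(r,j)\,\partial y(r,j+1)<-w/2$$
for every $j$ and every block $I$ of $w$ consecutive indices in $\{1,\dots,\tau\}$. The procedure returns row $0$ of the lexicographically first admissible array. If any step fails, it returns an arbitrary fixed output.

The following four statements hold with probability tending to one.

(i) *The array $z$ is admissible, and $\sum_{r\in I}\partial z(r,i)\,\partial z(r,i')>-w/2$ for all $I$ whenever $i'-i\notin\{0,\pm1\}$.*

Indeed, $\bar Y\,\partial z(r,j)=Y_{r+(j+1)m}-Y_{r+jm}$, and different $r$ involve different gaps. The products of these differences have mean $-1+o(1)$ for neighbours and $o(1)$ otherwise. Truncate the gaps at $2\log n$, and apply Hoeffding's inequality and a union bound.

(ii) *No interval of length $2B$ contains more than $\log n$ of the values $z(0,i)$.*

The $Z_{im}$ are independent with densities $O(m^{-1/2})$. On $\{\bar Y\le2\}$, failure therefore has probability at most $N(CNB/\sqrt m)^{\log n-1}\to0$.

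(iii) *The $2N$ points $(z(0,i),z(0,i\pm1))$ are more than $2B$ apart in the maximum norm.*

Pairs of points with a common index contribute $O(NB/\sqrt m)$ to the failure probability. The other pairs contribute $O(N^2B^2/m)$.

(iv) *For $i\ne i'$, the inequality $|z(r,i)-z(r,i')|\le6\log n$ holds for at most $C\sqrt\tau\log^2n$ values of $r\le\tau$.*

From any fixed time $r_0$, the change in $Z_{r+im}-Z_{r+i'm}$ is a random walk whose $k$-step increments have density $O(k^{-1/2})$. From any state, its expected number of visits to $[-13\log n,13\log n]$ up to time $\tau$ is at most $v=C\sqrt\tau\log n$. By the Markov property, more than $2kv$ visits have probability at most $2^{-k}$. Take $k=\lceil10\log n\rceil$ and a union bound over $i,i',r_0$.

*Step 4: assembly.* Let $y$ be admissible, and write $y(r,j)=z(r,\pi_r(j))$ with permutations $\pi_r$. The bounds on increments give
$$|z(0,\pi_r(j))-y(0,j)|\le B. \tag{3.14}$$
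By (ii), $\pi_r(j)$ takes at most $\log n$ values as $r$ varies. Whenever it changes from $i$ to $i'$ at time $r$, we have $|z(r,i)-z(r,i')|\le6\log n$. By (iv), it changes at most $C\sqrt\tau\log^4n=o(\tau/w)$ times.

For each $j$ there are therefore $w+1$ consecutive times during which $\pi_r(j-1)$, $\pi_r(j)$ and $\pi_r(j+1)$ are all constant. These three indices are distinct. By admissibility and (i), they have the form $i_j-\epsilon_j,\ i_j,\ i_j+\epsilon_j$ with $\epsilon_j=\pm1$.

By (3.14), the point $(y(0,j),y(0,j+1))$ is within $B$ of both
$$\big(z(0,i_j),\,z(0,i_j+\epsilon_j)\big)\qquad\text{and}\qquad\big(z(0,i_{j+1}-\epsilon_{j+1}),\,z(0,i_{j+1})\big).$$
By (iii), $i_{j+1}=i_j+\epsilon_j$ and $\epsilon_{j+1}=\epsilon_j$. This is the unique-overlap argument of sequence assembly (see Arratia et al., 1996). It follows that $|y(0,j)-z(0,i_0+\epsilon_0j)|\le B$ for all $j$, which proves part 1.

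For part 2, let $R_n$ be $n^{-1/2}$ times the range of the partial sums of $y(0,j)-m$. The numbers $z(0,j)-m$ sum to zero, so the range of their partial sums is invariant under rotation and reversal. Since $NB/\sqrt n\to0$, the statistic $R_n$ differs by $o_P(1)$ from the range of $\sqrt n(X_k-k/n)$ over one residue class of indices.

This grid has mesh $m/n\to0$. Under $H_0$, asymptotic equicontinuity of the uniform quantile process shows that $R_n$ differs by $o_P(1)$ from Kuiper's statistic. By contiguity the same holds for $\delta=n^{-1/2}$. In general, uniformly in $k$,
$$X_k-k/n=-\delta\Big(\int_0^{k/n}l+o(1)\Big)+O_P(n^{-1/2}).$$
Hence $R_n\to\infty$ in probability if $l\ne0$ and $\delta\sqrt n\to\infty$. Reject when $R_n$ exceeds Kuiper's asymptotic critical value. Averaging over the randomization gives the required symmetric test. ∎
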